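\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sn}{\|\sigma\|_\infty}

\title{A Short Proof of the Excess Risk Bound for\\ Random Feature Models with Learnable Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature model becomes more flexible when its activation is learned as a combination of radial basis functions (RBFs). Ma, Yang and Yang bounded the excess risk of this model, relying on sub-Gaussian and sub-exponential estimates for the random features. We give a short proof of their theorem, with the same estimator and parameter settings and with smaller constants. The theorem only requires good output weights to exist. We therefore divide the features into blocks, find one good block by Markov's inequality, and put zero weight on the others. No exponential moment of the features is needed, and the Lipschitz assumption on the coefficient function relaxes to square integrability. The activation is handled by one Riemann sum inequality, which also lowers the sufficient sample size from $\widetilde O(\epsilon^{-4})$ to $O(\epsilon^{-3})$. Beyond elementary calculus and probability, the proof quotes only McDiarmid's inequality. We also derive their two formulas for the single-RBF kernel from one Gaussian integral.
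\end{abstract}

\section{INTRODUCTION}

Random feature models replace a kernel machine by a linear combination of finitely many randomly drawn neurons \citep{rahimi2008}. The activation of these neurons fixes the kernel before any data are seen. To let the data choose it, \citet{ma2024} proposed the Random Feature model with Learnable Activation Functions (RFLAF), whose activation is a trainable sum of $N$ RBFs of width $h$.

Their theory culminates in an excess risk bound, their Theorem 5.1, which we call the \emph{main theorem}. With $n$ samples, $M$ features and a grid that resolves the activation to accuracy $\epsilon$, constrained empirical risk minimization has excess risk
\[
O\left(\frac{\log(1/\delta)}{h\sqrt n}+\sqrt{\frac{\log(1/\delta)}{M}}+\epsilon\right)
\]
with probability at least $1-\delta$. Most of the proof goes into finding a feasible model close to the target $\E_w[\sigma(w^\top x)v(w)]$. There the $m$-th output weight is taken to be $v(w_m)$. These weights are unbounded, and both the resulting error and the norm of the weight vector must be shown to concentrate.

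We avoid both concentration problems by choosing different weights. Split the features into about $\log(1/\delta)$ blocks. By a variance computation, each block is usable with probability at least $2/3$, so with high probability some block is usable. We put all the weight on that block. The learner need not know which block it is, since this model serves only as a comparator in the analysis. The paper contributes the following.

\medskip
$\bullet$ We prove the finite-width approximation bound from second moments alone, for every bounded activation and every square-integrable $v$. We also give short derivations of the single-RBF kernel formulas (Section \ref{sec:single}).

$\bullet$ We bound the error of the RBF expansion by the total variation of an integrand. This needs no tail cutoffs and produces no logarithms (Section \ref{sec:learn}).

$\bullet$ We deduce the main theorem in full, and improve the dependence of its first term on the width from $1/h$ to $1/\sqrt h$ (Section \ref{sec:gen}).
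\medskip

Section \ref{sec:prelim} fixes the setting, and Sections \ref{sec:single}--\ref{sec:gen} state the results. The complete proof of the main theorem consists of Appendices \ref{app:tools}, \ref{app:block}, \ref{app:learn} and \ref{app:main}. It uses no result of \citet{ma2024}. Table \ref{tab:compare} compares the two arguments.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the Two Proofs of the Main Theorem.}
\label{tab:compare}
\begin{tabular}{lp{7.2cm}p{5.4cm}}
\toprule
Step & \citet{ma2024} & This paper\\
\midrule
Features & Moment generating function of $\|w\|^2$, conversions among sub-Gaussian conditions, sub-exponential norms, Bernstein's inequality & Variance of a mean, Markov's inequality\\
Activation & Cutoff of the Gaussian tail, a second cutoff for the derivative, a count of grid cells & Error of a Riemann sum\\
Samples & Rademacher bound and contraction principle, both quoted & The same standard argument, written out from McDiarmid's inequality\\
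\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Random Feature Approximation}
The division of the excess risk into approximation and estimation errors follows \citet{rahimi2008}, who assume that $v$ is bounded. High-probability bounds for square-integrable $v$ are also known. \citet{bach2017} uses concentration of random operators. \citet{lanthaler2023}, whose result is closest to our Theorem \ref{thm:block}, truncate $v$ and then control the truncation bias, the sampling error and the coefficient norm separately. Truncation is also used by \citet{chen2026}. What we add to this line is a simpler proof. Its parts are classical: the variance computation is Maurey's \citep{pisier1981,barron1993}, and raising confidence through independent blocks underlies the median-of-means method \citep{nemirovsky1983} and confidence boosting \citep{haussler1991}. Those methods must also identify or aggregate the good blocks, a step that an existence proof can omit.

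\paragraph{Learnable Activation Functions}
From \citet{ma2024} we keep the model, the RBF coefficients obtained by discretizing a Gaussian convolution, and the use of the Frobenius norm for the bilinear class. Their sequel \citep{ma2025} analyzes a penalized estimator through ridge leverage scores and reduces the number of features. It imports the activation estimate from the first paper and retains an estimation term $O(1/(h\sqrt n))$. We know of no other proof of the main theorem.

\paragraph{Kernels of Gaussian Activations}
The Taylor coefficients of a dual kernel are the squared Hermite coefficients of the activation \citep{daniely2016}, and \citet{han2022} treat centered Gaussian activations. For a shifted Gaussian, the expansion is the diagonal case of Mehler's formula. Our derivation is the classical Fourier proof of that formula \citep[see][]{watson1933}, and we claim no novelty for the method.

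\section{PRELIMINARIES}
\label{sec:prelim}

\subsection{Target Functions}

Throughout, $x\in\R^d$, and $w,w_1,\dots,w_M$ are independent with law $\mathcal N(0,I_d)$. The target is
\begin{equation}
\label{eq:target}
f^*(x)=\E_w\big[\sigma(w^\top x)v(w)\big],\qquad \E_w[v(w)^2]\le R^2,
\end{equation}
where $\sigma:\R\to\R$ is $L$-Lipschitz and vanishes outside a compact interval $\cK$ of length $|\cK|$. We exclude the trivial cases $\sigma=0$ and $R=0$.

\citet{ma2024} assume that $v$ is $L_v$-Lipschitz and put $R^2=2L_v^2d+2v(0)^2$. Since $v(w)^2\le 2L_v^2\|w\|^2+2v(0)^2$, each of their targets satisfies \eqref{eq:target}.

\subsection{The Model and Its Parameter Settings}

Divide $\cK$ into closed intervals $I_1,\dots,I_N$ of length $\Delta=|\cK|/N$. Choose arbitrary centers $c_i\in I_i$ and a width $h>0$. For $\bm a\in\R^N$ and $\bm v\in\R^M$, the RFLAF is
\[
f_{\bm a,\bm v}(x)=\frac1M\sum_{m=1}^M\sigma_{\bm a}(w_m^\top x)v_m,\qquad
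\sigma_{\bm a}=\sum_{i=1}^Na_iB_i,\qquad B_i(t)=e^{-(t-c_i)^2/(2h^2)}.
\]
Our bounds hold for all $h$ and $N$. To recover the main theorem we specialize to its settings, which for a given $\epsilon>0$ are
\begin{equation}
\label{eq:settings}
h\le\min\left\{1,\ \frac{\epsilon}{4\sqrt2LR\sqrt{\log\frac{16\sn R}{\epsilon}}}\right\},\qquad
\Delta\le\min\left\{\frac{\epsilon h\sqrt{\pi e}}{16\sqrt2\sn R\log\frac{8\sn|\cK|R}{\sqrt{2\pi}\epsilon h^2}},\ \frac{\epsilon}{4LR}\right\}.
\end{equation}

\section{RANDOM FEATURE MODELS WITH A FIXED ACTIVATION}
\label{sec:single}

We start with the kernel $K(x,x')=\E_w[B(w^\top x)B(w^\top x')]$ of one RBF, $B(t)=e^{-(t-c)^2/(2h^2)}$. The following statement combines Theorems 3.1 and 3.2 of \citet{ma2024}. It is independent of the main theorem. We include it because its original proof, through a recurrence and an induction on polynomial coefficients, is the longest in that paper.

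\begin{theorem}
\label{thm:kernel}
For $x,x'\in\R^d$,
\begin{equation}
\label{eq:kernel}
K(x,x')=\frac{h^2}{\sqrt{\det A}}\exp\left(-\frac{c^2}{2}\cdot\frac{A_{11}+A_{22}-2A_{12}}{\det A}\right),\quad
A=\begin{pmatrix}h^2+\|x\|^2&\langle x,x'\rangle\\ \langle x,x'\rangle&h^2+\|x'\|^2\end{pmatrix}.
\end{equation}
For unit vectors, put $r=\langle x,x'\rangle$, $q=1+h^2$ and $p=c^2/q$. As a function of $r\in[-1,1]$, this expression equals
\begin{equation}
\label{eq:taylor}
\sum_{\nu=0}^\infty\gamma_\nu r^\nu,\qquad \gamma_\nu=\frac{h^2e^{-p}R_\nu(p)}{\nu!\,q^{\nu+1}},
\end{equation}
where $R_{2k}(p)=P_k(p)^2$, $R_{2k+1}(p)=p\,Q_k(p)^2$ and, with $(-1)!!=1$,
\[
P_k(p)=\sum_{j=0}^k(-1)^{k-j}\frac{(2k-1)!!}{(2j-1)!!}\binom kjp^j,\qquad
Q_k(p)=\sum_{j=0}^k(-1)^{k-j}\frac{(2k+1)!!}{(2j+1)!!}\binom kjp^j.
\]
Hence $x\mapsto(\sqrt{\gamma_\nu}\,x^{\otimes\nu})_{\nu\ge0}$ is a feature map for $K$ on the unit sphere.
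\end{theorem}

The next result is the central step toward the main theorem. We state it for an arbitrary bounded activation, so that one proof covers both $B$ and $\sigma_{\bm a}$.

\begin{theorem}
\label{thm:block}
Let $g:\R\to\R$ be bounded and measurable, and let $\varphi(x)=\E_w[g(w^\top x)v(w)]$ with $\E_w[v(w)^2]\le R^2$. Fix a distribution of $x$ and a number $\lambda\ge1$. With probability at least $1-e^{-\lambda}$ over $w_1,\dots,w_M$, there is $\bm v\in\R^M$ such that $\hat\varphi(x)=\frac1M\sum_mg(w_m^\top x)v_m$ satisfies
\[
\big(\E_x|\hat\varphi(x)-\varphi(x)|^2\big)^{1/2}\le5\|g\|_\infty R\sqrt{\lambda/M},\qquad \|\bm v\|_2\le5R\sqrt{M\lambda}.
\]
\end{theorem}

Both theorems are proved in Appendix \ref{app:single}. Taking $g=B$ and $\lambda=\log(2/\delta)$ gives Theorem 3.4 of \citet{ma2024}, with the constants $18$ and $7$ both replaced by $5$. Using only one block costs a factor of order $\sqrt\lambda$ in the error and in $\|\bm v\|_2$. Their statement already allows this factor in both places.

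\section{RANDOM FEATURE MODELS WITH A LEARNED ACTIVATION}
\label{sec:learn}

We measure the resolution of the RBF grid by
\[
\eta:=\min\left\{\sn,\ Lh+L\Delta+\sn\frac{\Delta}{h}\right\}.
\]
The term $Lh$ is the cost of smoothing $\sigma$ at scale $h$. The two terms containing $\Delta$ are the cost of replacing the smoothing integral by a sum.

\begin{proposition}
\label{prop:act}
There is $\bm a\in\R^N$ with
\[
\|\sigma_{\bm a}-\sigma\|_\infty\le\eta,\qquad\|\bm a\|_2\le\frac{\sn|\cK|}{h\sqrt{2\pi N}}.
\]
Under the settings \eqref{eq:settings}, $R\eta\le\epsilon$.
\end{proposition}

Applying Theorem \ref{thm:block} to this activation yields the comparator.

\begin{theorem}
\label{thm:approx}
Let $\bm a$ be as in Proposition \ref{prop:act}, and fix a distribution of $x$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$ over the features, there is $\bm v$ with $\|\bm v\|_2\le5R\sqrt{M\lambda}$ and
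\[
\E_x|f_{\bm a,\bm v}(x)-f^*(x)|\le5(\sn+\eta)R\sqrt{\lambda/M}+R\eta.
\]
\end{theorem}

Appendix \ref{app:learn} gives the proofs. Under \eqref{eq:settings}, these two results imply Proposition 4.1 and Theorem 4.2 of \citet{ma2024}. The condition $h\le1$ appears there only in the main theorem. We use it already here, solely to keep the second logarithm in \eqref{eq:settings} away from zero.

\section{EXCESS RISK AND SAMPLE COMPLEXITY}
\label{sec:gen}

Let $S=\{(x_j,y_j)\}_{j=1}^n$ be an i.i.d.\ sample from a distribution $\mathtt P$, independent of the features. The loss $\ell$ is $\rho$-Lipschitz in its first argument and satisfies $|\ell(0,y)|\le\rho$. Write
\[
L_D(f)=\E_{(x,y)\sim\mathtt P}\,\ell(f(x),y),\qquad L_S(f)=\frac1n\sum_{j=1}^n\ell(f(x_j),y_j).
\]
Fix $0<\delta\le1/2$. The estimator of \citet{ma2024} is any minimizer $f_S$ of $L_S(f_{\bm a,\bm v})$ over
\[
\cV=\left\{(\bm a,\bm v):\ \|\bm a\|_2\le\frac{\sn|\cK|}{h\sqrt{2\pi N}},\quad\|\bm v\|_2\le7R\sqrt{M\log(2/\delta)}\right\}.
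\]
Finally, put $\kappa:=\sup_{t\in\R}\big(\frac1N\sum_iB_i(t)^2\big)^{1/2}$, so that $0<\kappa\le1$.

\begin{theorem}
\label{thm:main}
Let $f^*$ satisfy \eqref{eq:target}. With probability at least $1-\delta$ over the features and the sample,
\begin{equation}
\label{eq:ours}
L_D(f_S)-L_D(f^*)\le\frac{14\kappa\rho\sn|\cK|R\log(2/\delta)}{h\sqrt n}+5\rho(\sn+\eta)R\sqrt{\frac{\log(2/\delta)}{M}}+\rho R\eta.
\end{equation}
In particular, under the settings \eqref{eq:settings},
\begin{equation}
\label{eq:theirs}
L_D(f_S)-L_D(f^*)\le\frac{\rho C\log(16/\delta)}{h\sqrt n}+\frac{\rho C\sqrt{\log(8/\delta)}}{\sqrt M}+\rho\epsilon,
\end{equation}
where $C=\max\{14(1+7\sn|\cK|R),\ 18(\sn R+\epsilon)\}$.
\end{theorem}

When $f^*$ is the population risk minimizer in the target class of \citet{ma2024}, inequality \eqref{eq:theirs} is exactly their main theorem. It uses only the trivial bound $\kappa\le1$. At any given point, however, most of the RBFs are negligible, and this gives more.

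\begin{corollary}
\label{cor:rate}
If $\Delta\le h$, then $\kappa^2\le4h/|\cK|$, and the first term in \eqref{eq:ours} is at most
\[
28\rho\sn R\log(2/\delta)\sqrt{\frac{|\cK|}{hn}}.
\]
Consequently, for fixed $\sigma,L,\cK,R,\rho$ and $\delta$, excess risk $O(\epsilon)$ is attained with
\[
h=\Theta(\epsilon),\qquad N=O(\epsilon^{-2}),\qquad M=O(\epsilon^{-2}),\qquad n=O(\epsilon^{-3}).
\]
\end{corollary}

Both results are proved in Appendix \ref{app:gen}. For Lipschitz losses, the bounds of \citet{ma2024,ma2025} give $n=\widetilde O(\epsilon^{-4})$, where the tilde hides logarithms. The latter paper reaches $\widetilde O(\epsilon^{-3})$ for the squared loss.

\section{CONCLUSION}

We have derived the excess risk bound for RFLAF from a Riemann sum estimate, Markov's inequality on independent blocks, and the standard bound for linear classes. The main saving comes from using the freedom to choose the comparator's output weights. The proof of Theorem \ref{thm:main} uses neither the Gaussian law of the features nor any smoothness of $v$, so it holds for every feature distribution under which \eqref{eq:target} is satisfied. We have not addressed whether the sample size $O(\epsilon^{-3})$ is optimal.

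\appendix

\section{TECHNICAL TOOLS}
\label{app:tools}

\subsection{Riemann Sums}

If $\psi$ is Lipschitz on $\cK$, then $|\psi(c_i)-\psi(y)|\le\int_{I_i}|\psi'|$ for $y\in I_i$. Integrating over $y\in I_i$ and summing over $i$ gives the classical inequality \citep[cf.][Part II]{polya1972}
\begin{equation}
\label{eq:riemann}
\left|\Delta\sum_{i=1}^N\psi(c_i)-\int_\cK\psi\right|\le\Delta\int_\cK|\psi'|.
\end{equation}

\subsection{Risk Minimization over Linear Classes}

\begin{lemma}[\citealp{mcdiarmid1989}]
\label{lem:mcd}
Let $Z$ be a measurable function of $n$ independent random variables that changes by at most $\beta$ when any one of them is changed. Then $\Pr\big(Z>\E Z+\beta\sqrt{n\lambda/2}\big)\le e^{-\lambda}$ for all $\lambda>0$.
\end{lemma}

The next lemma is standard \citep{bartlett2002}, and we prove it for completeness. The contraction step is due to \citet{ledoux1991}, in the form given by \citet[Chapter 26]{shalev2014}. The loss and the sample are as in Section \ref{sec:gen}.

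\begin{lemma}
\label{lem:linear}
Let $\mathcal F=\{x\mapsto\langle\theta,\Phi(x)\rangle:\theta\in\Theta\}$, where $\|\Phi(x)\|\le1$ for all $x$ and $\Theta$ is a compact subset of the Euclidean ball $\{\|\theta\|\le F\}$. Fix $\hat f\in\mathcal F$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, every minimizer $f_S$ of $L_S$ over $\mathcal F$ satisfies
\[
L_D(f_S)-L_D(\hat f)\le5\rho F\sqrt{\lambda/n}.
\]
\end{lemma}

\begin{proof}
Put $G=L_D-L_S$ and $Z=\sup_{f\in\mathcal F}\big(G(f)-G(\hat f)\big)$. Since $L_S(f_S)\le L_S(\hat f)$, the left side is at most $Z$. The losses of $f$ and $\hat f$ differ by at most $2\rho F$ at every point, so one sample changes $Z$ by at most $4\rho F/n$. By Lemma \ref{lem:mcd}, $Z\le\E Z+\rho F\sqrt{8\lambda/n}$ with the stated probability. As $2+\sqrt8<5$, it remains to show $\E Z\le2\rho F/\sqrt n$.

Write $\ell_j(f)=\ell(f(x_j),y_j)$, define $\ell_j'$ likewise from an independent copy of $S$, and let $\xi_j$ be independent uniform signs. By $\E G(\hat f)=0$, Jensen's inequality and the symmetry between $\ell_j$ and $\ell'_j$,
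\[
n\,\E Z\le\E\sup_f\sum_j\xi_j\big(\ell_j'(f)-\ell_j(f)\big)\le2\,\E\sup_f\sum_j\xi_j\ell_j(f).
\]
For any bounded $U:\mathcal F\to\R$,
\begin{align*}
\E_{\xi_j}\sup_f\big[U(f)+\xi_j\ell_j(f)\big]
&=\tfrac12\sup_{f,f'}\big[U(f)+U(f')+\ell_j(f)-\ell_j(f')\big]\\
&\le\tfrac12\sup_{f,f'}\big[U(f)+U(f')+\rho|f(x_j)-f'(x_j)|\big]\\
&=\E_{\xi_j}\sup_f\big[U(f)+\rho\xi_jf(x_j)\big].
\end{align*}
In the last step the absolute value can be dropped because $f,f'\in\mathcal F$ may be exchanged. Applying this for $j=1,\dots,n$ in turn, with the sample and the other signs fixed, gives
\[
n\,\E Z\le2\rho\,\E\sup_{\theta}\Big\langle\theta,\sum_j\xi_j\Phi(x_j)\Big\rangle\le2\rho F\Big(\E\Big\|\sum_j\xi_j\Phi(x_j)\Big\|^2\Big)^{1/2}\le2\rho F\sqrt n.\qedhere
\]
\end{proof}

\section{DEFERRED PROOFS IN SECTION \ref{sec:single}}
\label{app:single}

\subsection{Proof of Theorem \ref{thm:kernel}}

\begin{proof}
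Insert $B(t)=\frac h{\sqrt{2\pi}}\int_\R e^{\ii s(t-c)-h^2s^2/2}\,ds$ twice into the definition of $K$, and use $\E_we^{\ii w^\top\zeta}=e^{-\|\zeta\|^2/2}$ with $\zeta=sx+s'x'$. Writing $u=(s,s')^\top$ and $\bm1=(1,1)^\top$, we get
\[
K(x,x')=\frac{h^2}{2\pi}\int_{\R^2}e^{-\ii c\bm1^\top u-u^\top Au/2}\,du=\frac{h^2}{\sqrt{\det A}}\,e^{-c^2\bm1^\top A^{-1}\bm1/2},
\]
which is \eqref{eq:kernel}.

Now let $A_{11}=A_{22}=q$ and $A_{12}=r$, and expand the factor $e^{-rss'}$ of the integrand in powers of $r$. The resulting partial sums are dominated by $e^{-(q-|r|)(s^2+s'^2)/2}$, which is integrable since $|r|<q$. Therefore the kernel equals $h^2\sum_\nu(-r)^\nu J_\nu^2/\nu!$, where
\[
J_\nu=\frac1{\sqrt{2\pi}}\int_\R s^\nu e^{-\ii cs-qs^2/2}\,ds
=\Big(\ii\frac{d}{dc}\Big)^\nu\frac{e^{-c^2/(2q)}}{\sqrt q}
=\frac{(-\ii)^\nu e^{-p/2}}{q^{(\nu+1)/2}}\,\He_\nu\Big(\frac c{\sqrt q}\Big)
\]
and $\He_\nu(z):=(-1)^\nu e^{z^2/2}(d/dz)^\nu e^{-z^2/2}$. This is \eqref{eq:taylor} with $\He_\nu(c/\sqrt q)^2$ in place of $R_\nu(p)$.

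To identify the two, expand $e^{-(z-t)^2/2}$ in $t$ to get $\sum_\nu\He_\nu(z)t^\nu/\nu!=e^{zt}e^{-t^2/2}$. For $\tau\in\{0,1\}$ this gives
\[
\He_{2k+\tau}(z)=\sum_{j=0}^k\frac{(-1)^{k-j}(2k+\tau)!}{2^{k-j}(k-j)!\,(2j+\tau)!}\,z^{2j+\tau}.
\]
Substituting $(2k+\tau)!=2^kk!\,(2k+2\tau-1)!!$, and the same identity for $j$, yields $\He_{2k}(z)=P_k(z^2)$ and $\He_{2k+1}(z)=zQ_k(z^2)$. The feature map follows from $r^\nu=\langle x^{\otimes\nu},x'^{\otimes\nu}\rangle$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}
\label{app:block}

\begin{proof}
The case $g=0$ is trivial, so by scaling assume $\|g\|_\infty=1$. Let $k=\lceil\lambda\rceil\le2\lambda$. If $M<k$, then $M<\lambda$, and $\bm v=0$ works because $|\varphi|\le R$. Otherwise fix $k$ disjoint blocks $J\subseteq\{1,\dots,M\}$, each of size $b=\lfloor M/k\rfloor\ge M/(4\lambda)$. For each block put
\[
\varphi_J(x)=\frac1b\sum_{m\in J}g(w_m^\top x)v(w_m),\qquad
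T_J=b\,\E_x|\varphi_J(x)-\varphi(x)|^2+\frac1b\sum_{m\in J}v(w_m)^2.
\]
For fixed $x$, the value $\varphi_J(x)$ is an average of $b$ independent variables with mean $\varphi(x)$ and variance at most $R^2$. Hence $\E T_J\le2R^2$, and Markov's inequality gives $\Pr(T_J>6R^2)\le1/3$. The blocks are independent, so with probability at least $1-3^{-k}\ge1-e^{-\lambda}$ some block has $T_J\le6R^2$.

Take the first such block. Set $v_m=(M/b)\,v(w_m)$ for $m\in J$, and $v_m=0$ otherwise. Then $\hat\varphi=\varphi_J$, and
\[
\E_x|\hat\varphi(x)-\varphi(x)|^2+\frac{\|\bm v\|_2^2}{M^2}=\frac{T_J}{b}\le\frac{24R^2\lambda}{M}.
\]
Both claims follow.
\end{proof}

\section{DEFERRED PROOFS IN SECTION \ref{sec:learn}}
\label{app:learn}

\subsection{Proof of Proposition \ref{prop:act}}

\begin{proof}
If $\eta=\sn$, take $\bm a=0$. Otherwise take $a_i=\Delta\sigma(c_i)/(\sqrt{2\pi}h)$, which satisfies the norm bound. Let $\phi_h$ be the density of $\mathcal N(0,h^2)$. Fix $t\in\R$ and put $\psi(y)=\sigma(y)\phi_h(t-y)$. Then $\Delta\sum_i\psi(c_i)=\sigma_{\bm a}(t)$. Since $\sigma$ vanishes outside $\cK$,
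\[
\left|\int_\cK\psi-\sigma(t)\right|\le L\int_\R|y|\phi_h(y)\,dy\le Lh.
\]
Since $\int_\R|\phi_h'|=2\phi_h(0)\le1/h$, the product rule gives $\int_\cK|\psi'|\le L+\sn/h$. Now \eqref{eq:riemann} yields $|\sigma_{\bm a}(t)-\sigma(t)|\le Lh+\Delta(L+\sn/h)=\eta$.

Next assume \eqref{eq:settings}. If $\epsilon\ge\sn R$, then $R\eta\le\epsilon$ by the definition of $\eta$. Otherwise the first logarithm in \eqref{eq:settings} exceeds $1$, so
\[
Lh\le\frac{\epsilon}{4R}<\sn\le L|\cK|,
\]
where the last step holds because $\sigma$ vanishes at the endpoints of $\cK$. Thus $h^2\le h\le|\cK|$, and the argument of the second logarithm exceeds $8/\sqrt{2\pi}>e$. As $\sqrt{\pi e}/(16\sqrt2)<1/4$, each of $Lh$, $L\Delta$ and $\sn\Delta/h$ is at most $\epsilon/(4R)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}

\begin{proof}
Apply Theorem \ref{thm:block} with $g=\sigma_{\bm a}$, for which $\|g\|_\infty\le\sn+\eta$ and $\hat\varphi=f_{\bm a,\bm v}$. For all $x$ we have $|\varphi(x)-f^*(x)|\le\eta\,\E_w|v(w)|\le R\eta$. Hence $\E_x|f_{\bm a,\bm v}-f^*|\le(\E_x|\hat\varphi-\varphi|^2)^{1/2}+R\eta$, which gives the claim.
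\end{proof}

\section{DEFERRED PROOFS IN SECTION \ref{sec:gen}}
\label{app:gen}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Let $\lambda=\log(2/\delta)>1$, and apply Theorem \ref{thm:approx} to the $x$-marginal of $\mathtt P$. With probability at least $1-\delta/2$ over the features, it provides a model $\hat f$ with parameters in $\cV$ such that
\begin{equation}
\label{eq:part1}
L_D(\hat f)-L_D(f^*)\le\rho\,\E_x|\hat f(x)-f^*(x)|\le5\rho(\sn+\eta)R\sqrt{\lambda/M}+\rho R\eta.
\end{equation}
Condition on such features. The model $\hat f$ does not depend on $S$.

The matrix $\mathbf B(x)=(B_i(w_m^\top x))_{i,m}$ has Frobenius norm at most $\kappa\sqrt{NM}$. In the Frobenius inner product,
\[
f_{\bm a,\bm v}(x)=\langle\theta,\Phi(x)\rangle,\qquad\theta=\kappa\sqrt{N/M}\,\bm a\bm v^\top,\qquad\Phi(x)=\frac{\mathbf B(x)}{\kappa\sqrt{NM}}.
\]
On $\cV$ we have $\|\theta\|\le F:=7\kappa\sn|\cK|R\sqrt\lambda/(\sqrt{2\pi}h)$. Since $35/\sqrt{2\pi}<14$, Lemma \ref{lem:linear} gives, with probability at least $1-\delta/2$ over $S$,
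\begin{equation}
\label{eq:part2}
L_D(f_S)-L_D(\hat f)\le\frac{14\kappa\rho\sn|\cK|R\lambda}{h\sqrt n}.
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2} proves \eqref{eq:ours} with probability at least $1-\delta$.

Under \eqref{eq:settings}, Proposition \ref{prop:act} gives $R\eta\le\epsilon$. Then $14\kappa\sn|\cK|R\le C$ and $5(\sn+\eta)R\le C$, and \eqref{eq:theirs} follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:rate}}

\begin{proof}
Apply \eqref{eq:riemann} to $\psi(y)=e^{-(t-y)^2/h^2}$, for which $\int_\R\psi=\sqrt\pi h$ and $\int_\R|\psi'|=2$. This gives
\[
\frac{|\cK|}{N}\sum_{i=1}^NB_i(t)^2\le\sqrt\pi h+2\Delta\le4h,
\]
which is the bound on $\kappa$. Substituting it into \eqref{eq:ours} gives the bound on the first term.

For $\epsilon\le\sn R$, take $h=\epsilon/(3LR)$ and $N=\lceil3\sn R|\cK|/(\epsilon h)\rceil$. Then $\Delta\le h$, and each of $Lh$, $L\Delta$ and $\sn\Delta/h$ is at most $\epsilon/(3R)$, so $R\eta\le\epsilon$. With $M=\lceil\epsilon^{-2}\rceil$ and $n=\lceil\epsilon^{-3}\rceil$, every term of \eqref{eq:ours} is $O(\epsilon)$.
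\end{proof}

\end{document}
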